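\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\Lk}{Lk}
\DeclareMathOperator{\Cone}{Cone}
\newcommand{\claim}[1]{\par\medskip\noindent{\bf Claim #1:}}
\newcommand{\pfclaim}{\par\noindent{\bf Proof of claim:} }
\newcommand{\qedclaim}{\hfill$\blacksquare$\par\medskip}

\title{A dichotomy for the proximal point algorithm in piecewise Euclidean
CAT(0) complexes with finitely many shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the proximal point algorithm for convex, lower semicontinuous
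proper functions having minimizers, on a piecewise Euclidean CAT(0) complex with
finitely many shapes of cells. The dimension is arbitrary and local compactness is
not assumed. Only two things can happen. Either the length of every orbit is bounded
in terms of its initial distance $b$ to the minimizers, whatever the function and the
step-sizes. Or, for all small $b$, there is no rate of metastability uniform in the
function and the starting point, not even for an accuracy just below the trivial
value $2b$. The first alternative holds, with a computable bound, if the spaces of
directions contain no long spirals. A three-dimensional example shows that strong
convergence can fail even when all flat sectors have bounded angle.
\end{abstract}

\section{Introduction}

Consider a complete CAT(0) space $X$ and a proper, convex, lower semicontinuous (lsc)
function $f:X\to(-\infty,+\infty]$ whose set of minimizers $\Argmin(f)$ is nonempty.
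Using Jost's resolvents \cite{Jos95},
\[
J_\gamma x=\arg\min_{y\in X}\left[f(y)+\frac1{2\gamma}d^2(x,y)\right],
\]
the {\it proximal point algorithm} of Martinet \cite{Mar70} and Rockafellar
\cite{Roc76} associates to a point $x$ and to step-sizes $\gamma_n>0$ the {\it orbit}
\[
x_0:=x,\qquad x_{n+1}:=J_{\gamma_n}x_n .
\]
Ba\v c\'ak \cite{Bac13} proved that it converges weakly to a minimizer when
$\sum\gamma_n=\infty$. Strong convergence already fails in Hilbert space
\cite{Gul91}, but the following holds \cite[Remark 1.7]{Bac13}.

\begin{theorem}\label{bacak}
If $\sum\gamma_n=\infty$ and either $f$ is uniformly convex or $X$ is locally
compact, then $(x_n)$ converges strongly to a minimizer of $f$.
\end{theorem}

Leu\c stean and Sipo\c s \cite{LeuSip17,LeuSip18} made this result effective by the
methods of proof mining \cite{Koh08,KohLeuNic18}. No rate of convergence can be
uniform in $f$, as the functions $t\mapsto at$ on $[0,1]$ show for small $a>0$. One
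asks instead for a {\it rate of metastability} \cite{Tao08}, that is, a functional
$\Phi$ such that, for all $k\in\N$ and $g:\N\to\N$,
\[
\exists n\le\Phi(k,g)\ \forall i,j\in[n,n+g(n)]\ \left(d(x_i,x_j)\le\frac1{k+1}\right).
\]
For totally bounded $X$ they computed such a rate from a modulus of total boundedness,
data on the step-sizes, and a bound $b\ge d(x,\Argmin(f))$. Their rate is
{\it uniform}: it does not otherwise depend on $f$ or $x$.

Which spaces admit a uniform rate, and how good can it be? The positive results that
we know of rest on compactness or on a regularity property of $f$; see also
\cite{KohLopNic19,FrePis26}. Compactness also underlies the stronger conclusion that
orbits have finite length. This is known in $\R^n$ \cite{ManPuc91,DDDL15}, in a class
of locally finite CAT(0) complexes \cite[Theorem 6.4]{Oht17}, and in complete, locally
compact CAT(0) spaces with locally extendable geodesics (see \cite{LOZ19}). However,
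proximal methods are also used on complexes which are not locally compact, such as
those built from the subspaces of a vector space over an infinite field
\cite{HamHir21}.

We address the question for polyhedral spaces. Throughout, a {\it complex} is a
piecewise Euclidean CAT(0) polyhedral complex with finitely many isometry types
({\it shapes}) of cells. It is complete \cite[Chapter I.7]{BH99}, and infinitely many
cells may meet at a point. Let $\Sigma_p$ be the space of directions at $p$, with the
angle metric $\angle\le\pi$. For an integer $N\ge1$, an {\it $N$-spiral} in $\Sigma_p$
is a continuous path $\xi:[0,N]\to\Sigma_p$ such that
\[
\angle(\xi(s),\xi(t))\ge\pi-\frac1N\qquad\text{whenever }|s-t|\ge1 .
\]
We say that $X$ has {\it bounded winding} if, for some $N$, no $\Sigma_p$ contains an
$N$-spiral.

\begin{theorem}\label{main}
For every complex $X$, exactly one of the following holds.
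\begin{enumerate}[(A)]
\item There is $C\ge1$ such that, for all $b>0$, all proper convex lsc $f$ having
minimizers, all positive step-sizes and all $x$ with $d(x,\Argmin(f))\le b$,
\[
\sum_{n=0}^\infty d(x_n,x_{n+1})\le b\,C^{1+b}.
\]
\item For all sufficiently small $b>0$, all $\eps\in(0,2b)$ and all step-sizes with
$\sum\gamma_n=\infty$, there is $g:\N\to\N$ with the following property. For every
$M\in\N$ there are a Lipschitz convex $f$ and a point $x$ with
$d(x,\Argmin(f))\le b$ such that
\[
\forall n\le M\ \exists i,j\in[n,n+g(n)]\ \big(d(x_i,x_j)>\eps\big).
\]
\end{enumerate}
If no $\Sigma_p$ contains an $N$-spiral, then {\rm(A)} holds, and $C$ can be computed
from $N$, $\dim X$ and the shape constant $\kappa$ of Lemma~\ref{local}.
\end{theorem}

An orbit stays within $b$ of a minimizer, so $d(x_i,x_j)\le2b$ always holds. The
theorem says that any uniform improvement on this trivial estimate, at a small scale,
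forces a bound on the length. The length bound gives a rate of metastability with
$O(k)$ iterations of $g$, independent of the step-sizes (Corollary~\ref{rate}). Thus
rates of metastability and bounds on the number of fluctuations, which differ in
general \cite{KohSaf14}, exist here under the same circumstances. The dichotomy fails
for general CAT(0) spaces, even compact ones (see the end of Section~\ref{sec-main}).

Simplicial Euclidean buildings of any thickness, the subspace complexes of
\cite{HamHir21}, complexes of bounded degree and finite products of these have bounded
winding. The most obvious spirals come from flat sectors of large angle, but
Theorem~\ref{example} shows that excluding those does not ensure strong convergence.
We do not claim that bounded winding is necessary for (A). Note also that (B) is about
uniform rates and does not assert that some individual orbit diverges.

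The proof is an induction over the tangent cones of the cells, from high to low
dimension. Such a cone is the product of a Euclidean space, its spine, with another
cone. A version of the width argument of \cite{ManPuc91,DDDL15} reduces the length
problem to a single scale. At that scale we move a whole geodesic along with the orbit.
This shows that an orbit can be long only if the geodesics between its points keep
passing near the spine, which in turn forces a spiral.

We close with some notation. For indices, $[m,n]$ means $\{m,\dots,n\}$. We put
$\tilde g(n)=n+g(n)$ and write $\tilde g^{(j)}$ for its $j$-th iterate. If
$\theta:\N\to\N$ is nondecreasing and $\sum_{n\le\theta(j)}\gamma_n\ge j$ for all
$j\in\N$, then, by \cite[Lemma 2.6]{LeuSip17},
\begin{equation}\label{beta}
f(x_n)\le\min f+\frac1{k+1}\quad\text{for }
n\ge\beta_{b,\theta}(k):=\theta\big(\lceil b^2(k+1)/2\rceil\big)+1 .
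\end{equation}

\section{Preliminaries and first results}

Let $Z$ be a complete CAT(0) space. We write $[x,y]$ for a geodesic segment,
$(1-\lambda)x+\lambda y$ for its points, $B(x,r)$ for a closed ball and $P_D$ for the
projection onto a nonempty closed convex set $D$. We use the following standard facts
\cite{Bac14}. The metric is convex, projections and resolvents are nonexpansive, and
\begin{gather}
d^2(z,(1-\lambda)x+\lambda y)\le(1-\lambda)d^2(z,x)+\lambda d^2(z,y)
 -\lambda(1-\lambda)d^2(x,y),\label{cat}\\
d^2(x,z)+d^2(y,w)\le d^2(x,y)+d^2(y,z)+d^2(z,w)+d^2(w,x),\label{quad}\\
d^2(P_Dx,y)\le d^2(x,y)-d^2(x,P_Dx)\qquad(y\in D),\label{proj}\\
2\gamma\big(f(J_\gamma x)-f(y)\big)\le d^2(x,y)-d^2(x,J_\gamma x)-d^2(J_\gamma x,y).
 \label{res}
\end{gather}

A {\it chain} is a sequence $D_0\supseteq D_1\supseteq\cdots$ of nonempty closed
convex sets. The {\it trajectory} of $y_0\in D_0$ is given by $y_i=P_{D_i}y_{i-1}$. A
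{\it descent path} is the broken geodesic through a trajectory of a finite chain,
parametrized by arc length.

Every orbit is a trajectory. Indeed, take $D_0=Z$ and $D_n=\{f\le f(x_n)\}$ for
$n\ge1$. These sets decrease and contain $\Argmin(f)$, and the definition of the
resolvent gives $x_n=P_{D_n}x_{n-1}$.

\begin{lemma}\label{sets}
Let $c:[0,T]\to Z$ be a descent path of a chain $D_0,\dots,D_n$. There is a decreasing
family of closed convex sets $F_t\ni c(t)$, with $F_T=D_n$, such that each restriction
$c|_{[s,t]}$ is a descent path of a chain going from $F_s$ to $F_t$. In particular,
\begin{equation}\label{mono}
d(c(t),y)\le d(c(s),y)\qquad\text{for }s\le t,\ y\in F_t .
\end{equation}
\end{lemma}
\begin{proof}
Deleting $D_i$ whenever $y_i=y_{i+1}$, we may assume that all steps are nontrivial. Let
$c$ reach $y_i$ at time $t_i$. Put $F_{t_i}=D_i$ and
\[
F_t=\{y\in D_i\mid d(y,D_{i+1})\le t_{i+1}-t\}\qquad(t_i<t<t_{i+1}).
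\]
For $t_i\le s\le t\le t_{i+1}$ we have $d(c(s),D_{i+1})=t_{i+1}-s$. Hence
$d(c(s),F_t)\ge t-s$ and $c(t)=P_{F_t}c(s)$. This gives the assertion on restrictions,
and \eqref{mono} follows from \eqref{proj}.
\end{proof}

Inequality \eqref{mono} applies to $y=c(u)$ for every $u\ge t$; that is, $c$ is
self-contracted in the sense of \cite{DDDL15}.

The next two lemmas turn descent paths back into orbits, on a time schedule which does
not depend on the path. The first is in the spirit of Moreau's estimates for the
sweeping process \cite{Mor77}. The rapidly decreasing weights in the second are a usual
device for building convex functions from nested sets (cf.\ \cite{BolPau22}).

\begin{lemma}\label{coarse}
Let $c$ and $F_t$ be as above, let $0=t_0<\dots<t_I\le T$, and let $(y_i)$ be the
trajectory of $c(0)$ for the chain $(F_{t_i})$. Then
$d^2(y_i,c(t_i))\le\sum_{j=1}^i(t_j-t_{j-1})^2$.
\end{lemma}
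\begin{proof}
Write $u=c(t_{i-1})$, $u'=c(t_i)$, $y=y_{i-1}$, $y'=y_i$. By \eqref{mono},
\eqref{proj} and then \eqref{quad},
\begin{align*}
2d^2(u',y')&\le d^2(u,y')+d^2(u',y)-d^2(y,y')\\
&\le d^2(u,u')+d^2(u',y')+d^2(u,y).
\end{align*}
Since $d(u,u')\le t_i-t_{i-1}$, the result follows by induction.
\end{proof}

\begin{lemma}\label{realize}
Let $\sum\gamma_n=\infty$ and $b,\omega>0$. There are integers $0=n_0<n_1<\cdots$,
depending only on these data, with the following property. Let $(y_i)$ be a trajectory
of a finite or infinite chain $(D_i)$, and suppose that $d(y_0,p)\le b$ for some
$p\in\bigcap D_i$. Then there is a Lipschitz convex $f$ with
$\Argmin(f)=\bigcap_{i\ge1}D_i$ whose orbit starting at $y_0$ satisfies
$d(x_{n_i},y_i)\le\omega$ for all $i$.
\end{lemma}
\begin{proof}
Put $a_1=1$. Given $a_i$ and $n_{i-1}$, choose $n_i$ so that
$\Gamma_i:=\sum_{n_{i-1}\le n<n_i}\gamma_n\ge b/a_i$, and put
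$a_{i+1}=\min\{a_i/2,\,2^{-i-2}\omega/\Gamma_i\}$. Define
\[
f=\sum_{j\ge1}a_jd(\cdot,D_j),\qquad f_i=\sum_{j=1}^ia_jd(\cdot,D_j).
\]
The resolvent of order $\gamma$ of $a_id(\cdot,D_i)$ moves a point of $[y_{i-1},y_i]$
towards $y_i$ by $a_i\gamma$, stopping at $y_i$. The resolvent of $f_i$ does the same,
because $f_i\ge a_id(\cdot,D_i)$ with equality on $D_{i-1}\supseteq[y_{i-1},y_i]$.
Since $d(y_{i-1},y_i)\le d(y_{i-1},p)\le b$, the steps with $n_{i-1}\le n<n_i$, applied
to $f_i$, take $y_{i-1}$ to $y_i$.

The function $f-f_i$ is $2a_{i+1}$-Lipschitz. Let $u,v$ be the resolvents of order
$\gamma$ of $f,f_i$ at the same point. Adding two instances of \eqref{res} gives
\[
d^2(u,v)\le\gamma\big((f-f_i)(v)-(f-f_i)(u)\big),
\]
so $d(u,v)\le2a_{i+1}\gamma$. By nonexpansiveness,
\[
d(x_{n_i},y_i)\le d(x_{n_{i-1}},y_{i-1})+2a_{i+1}\Gamma_i
\le d(x_{n_{i-1}},y_{i-1})+2^{-i-1}\omega.\qedhere
\]
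\end{proof}

From now on, $X$ is a complex of dimension $\nu$. The tangent cone at any interior
point $p$ of an $m$-dimensional cell $\sigma$ is the complete CAT(0) space
\[
Y_\sigma=\R^m\times\Cone(\Lk\sigma)=\Cone(\Sigma_p),
\]
where the cone over an empty link is a point. Its {\it spine} is $\R^m\times\{o\}$,
with $o$ the cone point. For $y\in Y_\sigma$, let $a(y)\in\R^m$ be the first
coordinate and $\rho(y)$ the distance to the spine. The map $a$ is affine on geodesics.
Dilations and translations along the spine take descent paths to descent paths.

\begin{lemma}\label{local}
There is $\kappa\in(0,1)$, depending only on the shapes, such that:
\begin{enumerate}[(i)]
\item every ball of radius $\kappa$ in $X$ embeds isometrically in some $Y_\sigma$;
\item the ball of radius $\kappa$ about the origin of any $Y_\sigma$ embeds
isometrically in $X$;
\item if $y\in Y_\sigma$ and $\rho(y)>0$, then $B(y,\kappa\rho(y))$ embeds
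isometrically in some $Y_{\sigma'}$ with $\dim\sigma'>\dim\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that, in every cell containing $p$, the faces not containing $p$ are at
distance at least $e$ from $p$. Then the open ball of radius $e/2$ about $p$ is
isometric to the corresponding ball in the tangent cone \cite[Theorem I.7.39]{BH99}.
The position of $p$ in one shape leaves only finitely many possibilities for its
position in any other cell. So we can take $e=e(p)>0$ depending only on that position.

For (i), cover the shapes by finitely many open balls of radii $e(p)/4$ and take
$\kappa$ smaller than all these radii. Taking for $p$ the barycentres of the faces
gives (ii), with some radius $\kappa_0$ smaller than all their values $e(p)/2$.

For (iii), translate and dilate so that $a(y)=0$ and $\rho(y)=\kappa_0/2$, and regard
$y$ as a point of $X$ near the barycentre of $\sigma$. For each shape and each of its
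faces, the points so situated form a compact set. Cover it by finitely many open balls
of radii $e(p)/4$, with centres $p$ in that set. The smallest cell containing such a
centre has $\sigma$ as a proper face, and we conclude as in (i).
\end{proof}

\section{The length of descent paths in tangent cones}

For $L\ge1$, call a closed convex set {\it $L$-short} if every descent path in it has
length at most $L$ times the distance between its endpoints. A chain may be intersected
with any closed convex set containing the path. Hence this property is intrinsic and
passes to closed convex subsets.

Our first tool spreads local length bounds along geodesics. It holds in every complete
CAT(0) space.

\begin{lemma}\label{string}
Let $c:[0,T]\to Z$ be a descent path, $y\in F_T$, $d(c(0),y)\le R$ and $\eps>0$.
Suppose that $B(z,\eps)$ is $L$-short whenever $z$ is within $\eps$ of one of the
segments $[y,c(t)]$. Then
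\[
T\le\Lambda(L,R,\eps):=\eps\left(1+\frac{R^2}{4\eps^2}\right)(4L)^{\lceil2R/\eps\rceil}.
\]
\end{lemma}
\begin{proof}
We may assume $R>0$. By \eqref{mono}, we can divide $c$ into at most
$1+R^2/(4\eps^2)$ subpaths, on each of which $d^2(c(t),y)$ drops by at most $4\eps^2$.
Each is a descent path of a chain whose sets contain $y$. So we assume that $c$ is one
of them, with chain $D_0,\dots,D_n$, and show that $T\le\eps(4L)^k$, where
$k=\lceil2R/\eps\rceil$.

For $z\in D_0$ with trajectory $(z_i)$, put $\Psi_{i+s}(z)=(1-s)z_i+sz_{i+1}$ for
$s\in[0,1]$. Each $\Psi_u$ is nonexpansive and fixes $y$. Each curve
$u\mapsto\Psi_u(z)$ is a descent path up to parametrization.

Let $R'=d(c(0),y)$, $z=(1-\lambda)y+\lambda c(0)$ and $\Psi_u(c(0))=c(t)$. Then
$\Psi_u(z)$ is within $\lambda R'$ of $y$ and within $(1-\lambda)R'$ of $c(t)$. By
\eqref{cat},
\[
d^2\big(\Psi_u(z),(1-\lambda)y+\lambda c(t)\big)
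\le\lambda(1-\lambda)\big(R'^2-d^2(y,c(t))\big)\le\eps^2 .
\]
Hence $B(\Psi_u(z),\eps)$ is $L$-short for all $u$ and all $z\in[y,c(0)]$.

Take equally spaced points $z^0=y,z^1,\dots,z^k=c(0)$ on this segment, and let $l_j$ be
the length of $u\mapsto\Psi_u(z^j)$. Then $l_0=0$, $l_k=T$, and
$d(\Psi_u(z^j),\Psi_u(z^{j+1}))\le\eps/2$ for all $u$. Divide $[0,n]$ into at most
$2l_j/\eps+1$ intervals on which the $j$-th curve has length at most $\eps/2$. On each
of them the next curve stays in an $L$-short ball of radius $\eps$, so it has length at
most $2L\eps$. Therefore $l_{j+1}\le4Ll_j+2L\eps$. Thus
$l_{j+1}+\eps\le4L(l_j+\eps)$, and $T\le\eps(4L)^k$.
\end{proof}

For the rest of this section, we fix an $m$-dimensional cell $\sigma$ and assume that
\begin{equation}\label{hyp}
Y_{\sigma'}\text{ is $L$-short for every cell $\sigma'$ with }\dim\sigma'>m .
\end{equation}
By Lemma~\ref{local}(iii), all balls $B(y,\kappa\rho(y))$ in $Y_\sigma$ are then
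$L$-short. Put $K=8\nu+20$. A descent path $c$ in $Y_\sigma$ is {\it normalized} if
\[
d(c(t),c(0))\le K\quad\text{and}\quad\rho(c(t))\ge\tfrac12\qquad\text{for all }t .
\]
It is enough to control these paths.

\begin{proposition}\label{scales}
If all normalized paths in $Y_\sigma$ have length at most $H$, then $Y_\sigma$ is
$L'$-short, with $L'$ computable from $H,L,\kappa,\nu$.
\end{proposition}
\begin{proof}
Let $c:[0,T]\to Y_\sigma$ be a descent path and $R=d(c(0),c(T))$. By \eqref{mono}, $c$
lies in $B(c(T),R)$, so we may assume $R>0$. If $R\le\kappa\rho(c(T))$, then $T\le LR$.
We may therefore assume that $\rho\le2R/\kappa$ along $c$.

Fix $\tau\in(0,R)$ and put $r(t)=\max\{\rho(c(t)),\tau\}$. Let $t_0=0$ and write
$r_i=r(t_i)$. Let $t_{i+1}$ be the first $t>t_i$ at which
\[
d(c(t_i),c(t))=Kr_i\qquad\text{or}\qquad r(t)=r_i/2,
\]
or $T$ if there is none. Call $i$ {\it long} if the first equality holds at $t_{i+1}$.
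Every piece except possibly the last has length at least $\tau/2$, so there are
finitely many pieces. Put $\alpha=(2\nu+4)^{-1/2}$, and fix an $\alpha/2$-net $W$ of
the unit sphere of $\R^{m+1}$ with $|W|\le(1+4/\alpha)^{\nu+1}$.

\claim{1} $\sum_{i\text{ long}}r_i\le|W|R$.
\pfclaim The map $\Pi=(a,\rho):Y_\sigma\to\R^{m+1}$ is nonexpansive and preserves
distances to points of the spine. Hence
\[
d(y,y')-2\rho(y)\le|\Pi y-\Pi y'|\le d(y,y').
\]
Let $i$ be long, and put $v(u)=\Pi c(u)-\Pi c(t_i)$ for $u\ge t_{i+1}$. The triangle
inequality and \eqref{mono} give $Kr_i\le2d(c(t_i),c(u))$, so
\[
|v(u)|\ge(K/2-2)r_i=2r_i/\alpha^2 .
\]
For $t_{i+1}\le u\le u'$ we have
\[
|v(u)-v(u')|\le d(c(u),c(u'))\le d(c(t_i),c(u'))\le|v(u')|+2r_i .
\]
Squaring and using $|v(u)|\ge2r_i$, we get
\[
\langle v(u),v(u')\rangle\ge-2r_i|v(u')|\ge-\alpha^2|v(u)||v(u')| .
\]
Let $z$ be the point of least norm in the convex hull of the compact set of unit
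vectors $v(u)/|v(u)|$. By Carath\'eodory's theorem, $z$ is a convex combination of at
most $\nu+2$ of them. Thus $|z|^2\ge\frac1{\nu+2}-\alpha^2=\alpha^2$. Also
$\langle z/|z|,v(u)\rangle\ge|z||v(u)|$, by minimality. For $w\in W$ within $\alpha/2$
of $z/|z|$ we obtain
\[
\langle w,v(u)\rangle\ge\tfrac\alpha2|v(u)|\ge r_i\qquad\text{for all }u\ge t_{i+1}.
\]
So the function $\mu_w(t)=\min_{u\ge t}\langle w,\Pi c(u)\rangle$ grows by at least
$r_i$ on $[t_i,t_{i+1}]$. Each $\mu_w$ is nondecreasing and grows by at most $R$ in
total. Summing over $w\in W$ proves the claim. \qedclaim

We have $r_{i+1}\le(K+1)r_i$ if $i$ is long, and $r_{i+1}=r_i/2$ after any other piece
except the last. Summing over the pieces gives
\[
\sum r_i\le r_0+\tfrac12\sum r_i+(K+1)|W|R,\quad\text{so}\quad
\sum r_i\le\big(4/\kappa+2(K+1)|W|\big)R .
\]
If $r_i>2\tau$, the $i$-th piece becomes normalized after dilation by $1/r_i$, so its
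length is at most $Hr_i$. If $r_i\le2\tau$, every geodesic segment in the piece has
length at most $2Kr_i\le4K\tau$. Thus, if $c$ has $n$ break points,
\[
T\le(H+2K)\sum r_i+4K\tau n .
\]
Letting $\tau\to0$, we see that we may take
\[
L'=\max\big\{L,\ (H+2K)\big(4/\kappa+2(K+1)(1+4/\alpha)^{\nu+1}\big)\big\}.\qedhere
\]
\end{proof}

We now describe long normalized paths. Let $0$ denote the origin of $Y_\sigma$. A
{\it $(\delta,P)$-coil} is a descent path $c:[0,T]\to Y_\sigma$ such that
\begin{gather*}
d(0,F_T)\le\delta,\qquad |d(c(t),0)-1|\le\delta\ \text{ for all }t,\\
d(c(s),c(t))\ge2-\delta\ \text{ whenever }|s-t|\ge P .
\end{gather*}

\begin{proposition}\label{coil}
For every $\delta\in(0,1)$ there is $P>0$ with the following property. For every $S>0$
there is $H$ such that, if $Y_\sigma$ contains a normalized path of length at least
$H$, then it contains a $(\delta,P)$-coil of length at least $S$. Here $P$ is
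computable from $\delta,L,\kappa,\nu$, and $H$ from these and $S$.
\end{proposition}
\begin{proof}
Define
\begin{gather*}
\eta=\frac{\delta^2}{40000K},\qquad \ell=\Lambda(L,2K,\kappa\eta/2)+1,\qquad P=4\ell,\\
n=\lceil2KS/\ell\rceil+2,\qquad G=\lceil2K/\eta\rceil,\qquad
H=\ell\big((1+G)^\nu nG+1\big).
\end{gather*}
Let $c:[0,T]\to Y_\sigma$ be normalized, with $T\ge H$.

\claim{1} For every $s\in[\ell,T]$ there are $t\in[s-\ell,s]$ and $y\in[c(t),c(s)]$
with $\rho(y)\le\eta$.
\pfclaim Suppose not, and put $\eps=\kappa\eta/2$. Every point $z$ within $\eps$ of
these segments has $\rho(z)\ge\eta/2$, so $B(z,\eps)$ is $L$-short. Apply
Lemma~\ref{string} to $c|_{[s-\ell,s]}$ and the point $c(s)$. It gives
$\ell\le\Lambda(L,2K,\eps)$, a contradiction. \qedclaim

For $s_j=j\ell\le T$, $j\ge1$, let $t_j\in[s_{j-1},s_j]$ and $y_j$ be given by
Claim~1. By convexity, $y_j\in F_{s_{j-1}}\cap B(c(0),K)$. The points $a(y_j)$ lie in a
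Euclidean ball of radius $K$, which is covered by $(1+G)^\nu$ balls of radius $\eta$.
So there is a point $q$ of the spine such that $d(y_j,q)\le2\eta$ for more than $nG$
indices $j$. Call these indices {\it good}, and translate so that $q=0$.

Let $j^*$ be the last good index. The function $h(t)=d(c(t),y_{j^*})$ is nonincreasing
on $[0,s_{j^*-1}]$ and takes values in $[\frac12-\eta,2K]$. Divide the first $nG$ good
indices into $G$ consecutive groups of $n$. A group $j_1<\dots<j_n$ determines the
interval $I=[s_{j_1-1},s_{j_n}]$, and these intervals do not overlap. We fix a group
for which $h$ drops by at most $\eta$ on $I$. Then, for some $r\in[\frac14,2K]$,
\begin{equation}\label{radius}
|d(c(t),0)-r|\le3\eta\qquad(t\in I).
\end{equation}
Put $I'=[s_{j_1-1},s_{j_{n-2}}]$ and $\zeta=12\sqrt{K\eta}$.

\claim{2} $|a(c(t))|\le3\zeta/2$ for all $t\in I'$.
\pfclaim Let $j$ belong to the group, and let $t\in I$ with $t\le s_{j-1}$. The segment
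$[c(t_j),c(s_j)]$ passes through $y_j$. So, by \eqref{mono} and \eqref{radius},
\[
d(c(t),c(s_j))\ge d(c(t_j),c(s_j))\ge2r-10\eta>0 .
\]
For all $z,z'\in Y_\sigma$,
\begin{align*}
d^2(z,z')&\le|a(z)-a(z')|^2+2\rho(z)^2+2\rho(z')^2\\
&=2d^2(z,0)+2d^2(z',0)-|a(z)+a(z')|^2 .
\end{align*}
Consequently,
\[
|a(c(t))+a(c(s_j))|^2\le4(r+3\eta)^2-(2r-10\eta)^2\le64r\eta\le\zeta^2 .
\]
For $t\in I'$, this bounds the sum of any two of the three vectors $a(c(t))$,
$a(c(s_{j_{n-1}}))$ and $a(c(s_{j_n}))$ by $\zeta$. Twice the first vector is a signed
sum of the three pairwise sums. \qedclaim

Now let $t,s\in I'$ with $s-t\ge\ell$. Claim~1 gives $t'\in[t,s]$ and
$y\in[c(t'),c(s)]$ with $\rho(y)\le\eta$. Since $a$ is affine on geodesics, Claim~2
gives $d(y,0)\le\eta+3\zeta/2$. By \eqref{mono} and \eqref{radius},
\[
d(c(t),c(s))\ge d(c(t'),c(s))\ge2r-8\eta-3\zeta .
\]
Moreover, for every $t\in I'$ the set $F_t$ contains $y_{j^*}$, which is within $2\eta$
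of $0$. Dilate $c|_{I'}$ by $1/r\in[\frac1{2K},4]$. As $4(8\eta+3\zeta)\le\delta$, the
result is a $(\delta,P)$-coil. Its length is at least $(n-2)\ell/(2K)\ge S$.
\end{proof}

\section{The dichotomy and a rate of metastability}\label{sec-main}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $(\mathrm S_m)$ be the statement that, for some $L$, all cones $Y_\sigma$ with
$\dim\sigma\ge m$ are $L$-short. The statement $(\mathrm S_{\nu+1})$ holds vacuously,
with $L=1$.

\claim{1} If $(\mathrm S_0)$ holds with constant $L$, then (A) holds with
$C=(4L)^{4/\kappa}$.
\pfclaim By Lemma~\ref{local}(i), all balls of radius $\kappa$ in $X$ are $L$-short.
Let $c:[0,T]\to X$ be the descent path through $x_0,\dots,x_n$, and let $p$ be a
minimizer with $d(x_0,p)\le b$. Then $p\in F_T$ and $c$ lies in $B(p,b)$. If
$b\le\kappa$, then $T\le2Lb$. If $b>\kappa$, then Lemma~\ref{string} gives
$T\le\Lambda(L,b,\kappa)\le b(4L)^{4b/\kappa}$. \qedclaim

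\claim{2} If no $\Sigma_p$ contains an $N$-spiral, then $(\mathrm S_0)$ holds, with $L$
computable from $N,\kappa,\nu$.
\pfclaim Let $\delta=1/(150N^2)$. Consider two points of a $(\delta,P)$-coil whose
parameters differ by at least $P$. Let $h,h'$ be their distances to $0$ and $\varphi$
the angle between them at $0$. The law of cosines in the cone gives
\[
2hh'(1+\cos\varphi)\le(2+2\delta)^2-(2-\delta)^2\le15\delta .
\]
Since $h,h'\ge\frac12$ and $1+\cos\varphi\ge(\pi-\varphi)^2/5$, we get
$\varphi\ge\pi-1/N$. So, for a coil $c$ of length at least $NP$, the directions of
$c(Pt)$, $t\in[0,N]$, would form an $N$-spiral.

Assume $(\mathrm S_{m+1})$. Proposition~\ref{coil}, with $S=NP$, bounds the length of
all normalized paths in the cones of $m$-dimensional cells. Proposition~\ref{scales}
then gives $(\mathrm S_m)$. We apply this for $m=\nu,\dots,0$. \qedclaim

\claim{3} If $(\mathrm S_0)$ fails, then (B) holds for all $b\le\kappa$.
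\pfclaim Let $m$ be the largest index for which $(\mathrm S_m)$ fails. Then \eqref{hyp}
holds for some $L$. By Proposition~\ref{scales}, the cones of the $m$-dimensional cells
contain normalized paths of unbounded length. By Proposition~\ref{coil}, for every
$\delta$ there is a $P$ for which there are arbitrarily long $(\delta,P)$-coils.

Fix $b\le\kappa$, $\eps<2b$ and the step-sizes. Choose $\delta$ so that
\[
\eps':=b\,\frac{2-\delta}{1+2\delta}>\eps,
\]
take the corresponding $P$, and put $\omega=(\eps'-\eps)/5$. Dilate the coils by
$b/(1+2\delta)\le1$, intersect their chains with $B(0,b)$, and transfer them to $X$ by
Lemma~\ref{local}(ii). We obtain arbitrarily long descent paths $c:[0,T]\to X$ with
\[
d(c(0),F_T)\le b,\qquad d(c(s),c(t))\ge\eps'\ \text{ whenever }|s-t|\ge P .
\]
Let $t_i=\frac\omega2\sum_{j=1}^i\frac1j$. Then $t_i\to\infty$ and
$\sum(t_i-t_{i-1})^2\le\omega^2$. Let $(n_i)$ be given by Lemma~\ref{realize}. For
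$n\in\N$, let $i(n)$ be least with $n_{i(n)}\ge n$, and let $j(n)$ be least with
$t_{j(n)}\ge t_{i(n)}+P$. Put $g(n)=n_{j(n)}$. None of this depends on $c$.

Given $M$, take $c$ with $T\ge t_{j(M)}$. Apply Lemmas~\ref{coarse} and~\ref{realize}
to the chain $(F_{t_i})_{i\le j(M)}$. They give a Lipschitz convex $f$, with
$\Argmin(f)\supseteq F_T$, whose orbit starting at $c(0)$ satisfies
$d(x_{n_i},c(t_i))\le2\omega$ for $i\le j(M)$. For $n\le M$, both $n_{i(n)}$ and
$n_{j(n)}$ belong to $[n,n+g(n)]$, and
\[
d(x_{n_{i(n)}},x_{n_{j(n)}})\ge\eps'-4\omega>\eps .
\]
This is (B). \qedclaim

Finally, (A) and (B) exclude each other by Corollary~\ref{rate}(i) below, whose proof
uses only the inequality in (A).
\end{proof}

We obtain a counterpart of \cite[Theorem 4.1]{LeuSip18} without total boundedness.

\begin{corollary}\label{rate}
Let the complex $X$ satisfy {\rm(A)} with constant $C$; for instance, let it have
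bounded winding. Let $f$ be proper, convex and lsc, with $d(x,\Argmin(f))\le b$, and
put $Q(k)=\lceil(k+1)bC^{1+b}\rceil$.
\begin{enumerate}[(i)]
\item For all positive step-sizes, $\Phi(k,g)=\tilde g^{(Q(k))}(0)$ is a rate of
metastability for $(x_n)$.
\item If $\sum\gamma_n=\infty$, with $\theta$ as in \eqref{beta}, then $(x_n)$
converges strongly to a minimizer. For all $k$ and $g$ there is
$n\le\tilde g^{(Q(k))}(\beta_{b,\theta}(k))$ such that
\[
d(x_i,x_j)\le\tfrac1{k+1}\ \text{ for }i,j\in[n,n+g(n)],\qquad
f(x_i)\le\min f+\tfrac1{k+1}\ \text{ for }i\ge n .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Fix $s\in\N$ and consider the intervals $[\tilde g^{(l)}(s),\tilde g^{(l+1)}(s)]$ for
$l<Q(k)$. If each contained two indices with $d(x_i,x_j)>1/(k+1)$, the orbit would be
longer than $bC^{1+b}$. Take $s=0$ for (i). For (ii), take $s=\beta_{b,\theta}(k)$ and
use \eqref{beta}. An orbit of finite length converges, and its limit is a minimizer by
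\eqref{beta} and lower semicontinuity.
\end{proof}

Theorem~\ref{main} does not extend to all CAT(0) spaces. The compact set
$\prod_{i\ge1}[0,1/i]\subseteq\ell^2$ has uniform rates of metastability by
\cite{LeuSip18}, so it does not satisfy (B). Setting the coordinates of $(1/i)_i$ to
zero one at a time gives a trajectory with steps $1/i$. By Lemma~\ref{realize} there
are arbitrarily long orbits, so (A) fails as well.

\section{Examples}

Spirals are defined in the same way in links and in spherical joins, with the metric
truncated at $\pi$.

\begin{lemma}\label{join}
Let $N\ge3$. If a spherical join contains a $4N$-spiral, then one of its two factors
contains an $N$-spiral.
\end{lemma}
\begin{proof}
Write the spiral as $\xi=(u,v)$ in the product of the two cones, with
$|u|^2+|v|^2=1$ and, say, $|u(0)|\ge1/\sqrt2$. For $|s-t|\ge1$, the quantity
$2+2\cos\angle(\xi(s),\xi(t))$ is at most $(4N)^{-2}$. It is the sum of
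\[
(|u(s)|-|u(t)|)^2+2|u(s)||u(t)|\big(1+\cos\angle(u(s),u(t))\big)
\]
and the same expression for $v$. Comparing two arbitrary times with a third, at
distance at least $1$ from both, we see that $|u|$ varies by at most $1/(2N)$. Hence
$|u|\ge\frac12$. For $|s-t|\ge1$ it follows that
$1+\cos\angle(u(s),u(t))\le1/(8N^2)$, so the angle is at least $\pi-1/N$.
\end{proof}

\begin{proposition}\label{winding}
A complex $X$ has bounded winding in each of these cases:
\begin{enumerate}[(i)]
\item the connected components of the links of its cells have a bounded number of
cells;
\item any two cells with a common point lie in a subset of $X$ isometric to a convex
subset of a Euclidean space;
\item $X$ is a product of two complexes of bounded winding.
\end{enumerate}
\end{proposition}
\begin{proof}
Case (iii) follows from Lemma~\ref{join}. For the others, recall that $\Sigma_p$ is the
join of a round sphere with a link $\Lk\sigma$. A round sphere contains no $2$-spiral,
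because its triangles have perimeter at most $2\pi$. So it suffices to exclude
$N$-spirals $\xi$ in the links for large $N$.

In case (i), each component is covered by a bounded number of sets of diameter at most
$1$. The points $\xi(0),\dots,\xi(N)$ lie in one component, and no two of them lie in
the same set.

In case (ii), apply to the links the covering argument of Lemma~\ref{local}. It gives
$e_0>0$, depending only on the shapes, a number $e\in[e_0,1]$ and a point $v$ such that
$\angle(v,\xi(0))\le e/4$ and every point at distance less than $e$ from $v$ shares a
cell with $v$. Suppose that $t\le N-1$ and $\angle(v,\xi(t))<e$. By hypothesis,
$v,\xi(t),\xi(N)$ embed isometrically in a round sphere. There $\xi(t)$ is within $1/N$
of the antipode of $\xi(N)$, so
\[
\big|\angle(v,\xi(t))-\pi+\angle(v,\xi(N))\big|\le1/N .
\]
Comparing with $t=0$, we get $\angle(v,\xi(t))\le e/4+2/N<e/2$ when $N>8/e_0$. By
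continuity this holds on all of $[0,N-1]$. Then $\angle(\xi(0),\xi(1))<1$, a
contradiction.
\end{proof}

Case (ii) covers simplicial Euclidean buildings, where any two cells lie in an
apartment. It also covers the orthoscheme complex of the lattice of subspaces of a
finite-dimensional vector space, where any two cells lie in an isometrically embedded
cube \cite{HamHir21}.

A {\it flat sector} of angle $\Theta$ is an isometric copy of a ball about the apex of
$\Cone([0,\Theta])$. Its directions form a path with
$\angle(\xi(s),\xi(t))=\min\{|s-t|,\pi\}$, and hence, after rescaling the parameter, a
$\lfloor\Theta/\pi\rfloor$-spiral. Our last result shows that spirals cannot be
replaced by flat sectors in Theorem~\ref{main}. It uses rotation by many small
projections, as in Hundal's example \cite{Hun04}.

\begin{theorem}\label{example}
There is a three-dimensional complex $X$ whose flat sectors have bounded angle and
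such that, for all step-sizes with $\sum\gamma_n=\infty$, some Lipschitz convex
function with a unique minimizer has an orbit which does not converge strongly.
\end{theorem}
\begin{proof}
Take a spherical triangle $AUB$ with $|AB|=1$ and $|AU|=1/4$, such that $UW$ is
perpendicular to $UA$, where $W$ is the midpoint of $AB$. Let $\alpha\in(0,\frac12]$ be
the distance from $W$ to $[U,B]$. For each $i\ge1$, glue a copy $A_iU_iB_i$ to the
half-line $[0,\infty)$ by identifying $[A_i,B_i]$ with $[7i,7i+1]$. Call the result
$\Sigma^0$. For all $i<j$, join $W_i$ to $W_j$ by a new arc of length $\pi-\alpha$,
called a {\it shortcut}. This defines $\Sigma$.

After subdivision, $\Sigma$ is a spherical simplicial complex with finitely many
shapes, whose vertex links are forests. A simple loop with one or two shortcuts
contains a path in $\Sigma^0$ between distinct points $W_i$, of length at least $7$. A
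loop with three or more shortcuts has length at least $3(\pi-\alpha)>2\pi$. A simple
loop without shortcuts lies in one small convex triangle, so it is not a closed
geodesic. Hence $\Sigma$ is CAT(1) and $X=\Cone(\Sigma)$ is CAT(0)
\cite[Theorems II.5.4 and II.3.14]{BH99}. Tile the cone over each simplex by translates
of the parallelotope spanned by its unit edge vectors. This makes $X$ a complex.

\claim{1} The flat sectors of $X$ have bounded angle.
\pfclaim If $p$ is not the apex, $\Sigma_p$ is the join of two points with a space
whose components are points, arcs or circles of length at most $2\pi$. By
Lemma~\ref{join} it contains no long spirals.

A sector at the apex gives a local geodesic $\xi$ in $\Sigma$. If $\xi$ visits a point
of a triangle off its base, then in one direction it cannot be continued beyond that
triangle. So, apart from end pieces of bounded length, $\xi$ runs in the graph formed
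by the half-line and the shortcuts. There it meets some $W_i$ in every parameter
interval of length $8$. But any two points $W_i$ are at angle less than $\pi$, so their
parameters differ by less than $\pi$. This bounds the length of $\xi$. \qedclaim

Now let $\xi:[0,\infty)\to\Sigma$ be the unit speed path which follows the half-line,
except that it goes from $A_i$ to $B_i$ through $U_i$. Divide it into geodesic edges of
length at most $1$, with all $A_i,U_i,B_i$ among the vert|ices. For $z$ on the
half-line and in no open base, let $E(z)$ be the half-line from $z$ onwards together
with the triangles whose bases it contains. Define
\[
K^0_t=\begin{cases}
E(\xi(t)) & \text{if $\xi(t)$ is on the half-line},\\
\operatorname{conv}\{\xi(t),U_i,W_i,B_i\}\cup E(B_i) & \text{if }\xi(t)\in(A_i,U_i],\\
[\xi(t),B_i]\cup E(B_i) & \text{if }\xi(t)\in(U_i,B_i).
\end{cases}
\]
Let $K_t$ be the union of $K_t^0$ and the shortcuts having both ends in it. These
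closed sets decrease and have empty intersection.

\claim{2} $\Cone(K_t)$ is convex in $X$.
\pfclaim Consider a geodesic of length less than $\pi$ between points of $K_t$. If it
traverses a whole shortcut, both ends of the shortcut are at distance less than
$\alpha$ from $K_t$. Every $W_i\notin K_t$ is at distance at least $\alpha$ from $K_t$,
so the shortcut lies in $K_t$. Any other shortcut that it enters has an endpoint of the
geodesic in its interior, so it also lies in $K_t$. The remaining parts of the geodesic
join points of $K_t^0$, which is convex in $\Sigma^0$. \qedclaim

If $s<t$ belong to one edge of $\xi$, then $\xi(t)$ is the point of $K_t$ nearest to
$\xi(s)$. On $[A_i,U_i]$ this holds because $U_i,W_i,B_i$ lie on or beyond the great
circle perpendicular to that side at $\xi(t)$. On the other edges it is immediate.
Therefore the projection of the point $(r,\xi(s))$ onto $\Cone(K_t)$ is
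$(r\cos(t-s),\xi(t))$.

Divide the $j$-th edge into $2^j$ equal parts. This gives times $t_i\to\infty$ with
$\sum(t_i-t_{i-1})^2<\infty$. Along the trajectory of $(1,\xi(0))$ for the chain
$(\Cone(K_{t_i}))$, the distance to the apex thus decreases to some $r>0$. The
trajectory visits all the directions $A_i$, whose mutual angles equal $\pi$. So it has
infinitely many points at mutual distances at least $2r$. The chain intersects in the
apex alone, and Lemma~\ref{realize} with $b=1$ and $\omega=r/2$ completes the proof.
\end{proof}

\end{document}
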